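# Which Functions of a Kernel are Good Similarity Measures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel $K$ with margin $\gamma$ is a good similarity function in the sense of Balcan and Blum, but in general only with margin of order $\epsilon\gamma^2$ at hinge loss $\epsilon$. Srebro asked whether the distance, or the square root of the kernel, might avoid the quadratic loss. We answer this for all similarity functions $f(K)$, where $K$ is normalized, labels are deterministic, and $f$ is continuous at $\pm1$. Exactly two families of functions $f$ carry a guarantee for every $\gamma$. One yields kernels, and the other contains the distance. Every other $f$, including the square root, does no better in hinge loss than the zero predictor on some separable distribution. Within the two families, for balanced labels and $\epsilon\le1/16$, the worst-case margin is $(8+o(1))a_k\epsilon\gamma^{2k}$ as $\gamma\to0$, where $a_kt^k$ is the lowest odd term of $f$. We also show that, for fixed $\epsilon$, a function tuned to $\gamma$ can avoid the quadratic loss in three dimensions, but not in four.

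## 1 Introduction

Kernel methods require the measure of similarity between objects to be positive semi-definite. The theory of Balcan and Blum [1] removes this requirement. It assigns a margin to any bounded similarity function, and derives learning guarantees from that margin. One is then free to rescale similarities non-linearly, to threshold them, or to turn them into distances.

Srebro [2] determined what this theory gives when the similarity function is itself a kernel. A kernel margin of $\gamma$ yields a similarity margin of $2\epsilon\gamma^2$ at hinge loss $\epsilon$, and an example in $\mathbb R^3$ allows no more than $32\epsilon\gamma^2$ (see also [3]). A later definition of goodness [4] improves the dependence on $\epsilon$ but still squares $\gamma$. These results concern the untransformed kernel. In [2, Section 6], Srebro observed that the distance has margin $\gamma$ on a two-point distribution where the kernel has margin of order $\gamma^2$. He asked what can be guaranteed for the distance and for the square root of the kernel.

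For a normalized kernel $K$, both candidates have the form $f(K)$. We treat all such transformations at once, and obtain the following:

- Among functions continuous at $\pm1$, those that turn every large-margin kernel into a good similarity function are exactly the power series $\sum_k a_kt^k$ with $a_k\ge0$ for $k\ge1$, with a non-zero odd term, and with either $f(0)\ge0$ or $f(1)\le0$. For continuous $f$, allowing negative weights adds only the negatives of these series.
- For each of these functions we find the worst-case margin, including its leading constant, for balanced labels and $\epsilon\le1/16$. The only exponents of $\gamma$ that occur are $2,6,10,\dots$. The kernel itself has margin $\sim8\epsilon\gamma^2$, which closes the factor of sixteen in [2] for this case. The distance has margin $\sim2\sqrt2\,\epsilon\gamma^2$. The square root has no guarantee, and already fails on three points.
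- In $\mathbb R^3$, where the example of [2] lies, a transformation depending on $\gamma$ achieves margin $\Omega(\epsilon\gamma)$. In $\mathbb R^4$, for fixed $\epsilon$, every transformation has worst-case margin $O(\gamma^2)$.

The classification rests on the theorem of Schoenberg [5] and Rudin [6] on functions that preserve positive semi-definiteness. Belton, Guillot, Khare and Putinar [7] showed that the series with $a_k\ge0$ for $k\ge1$ and arbitrary $a_0$ are those that create a bounded number of negative eigenvalues, and we borrow their device of taking orthogonal copies of a configuration. Such conditionally positive definite functions can be used in an SVM with a bias term [8]. The predictors of Balcan and Blum have no bias term, and we will see that this excludes an interval of values of $a_0$. The two remaining families parallel the P-matrices [9] and N-matrices [10] of matrix theory. Distances and transfer functions also appear in [11, 12], but under different definitions of goodness, based on comparing a point with a pair of landmarks.

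Section 2 gives the definitions and Section 3 the statements. The guarantees are proved in Section 4, the classification in Section 5, and tightness in Section 6.

## 2 Setup

We work with *normalized* kernels, for which $K(x,x)=1$. Normalizing a kernel with $K(x,x)\le1$ does not decrease the margin of a separable distribution. We identify objects with their feature vectors, so that they are unit vectors in a separable Hilbert space and $K(x,x')=\langle x,x'\rangle$.

An *input distribution* is a distribution of $(X,Y)$ in which $Y=y(X)\in\{\pm1\}$ is determined by $X$ and both label probabilities $p(1),p(-1)$ are positive. It is *balanced* if both equal $\frac12$. We write $(X',Y')$ for an independent copy, and $[z]_+=\max(z,0)$. The next two definitions are those of [2].

**Definition 1.** *An input distribution has* **kernel margin $\gamma$** *if some unit vector $\beta$ satisfies $Y\langle\beta,X\rangle\ge\gamma$ almost surely. The kernel is* **$(\epsilon,\gamma)$-kernel-good in hinge loss** *if some unit vector $\beta$ satisfies $\mathbf E[1-Y\langle\beta,X\rangle/\gamma]_+\le\epsilon$.*

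A *transformation* is a Borel function $f:[-1,1]\to[-1,1]$. Together with a weight function $w$, it defines the predictor
$$h_w(x)=\mathbf E\big[w(X')\,Y'f(\langle x,X'\rangle)/p(Y')\big].$$

**Definition 2.** *The similarity function $f(K)$ is* **$(\epsilon,\gamma')$-good** *for an input distribution if some $w$ with values in $[0,1]$ satisfies*
$$\mathbf E[1-Yh_w(X)/\gamma']_+\le\epsilon .$$

Goodness thus refers to the hinge loss. We return to margin violations in Section 6.1. We speak of *signed weights* when $w$ may take values in $[-1,1]$. These include all predictors of the revised definition proposed in [2, equation (28)].

Let $m_f(\epsilon,\gamma)$ be the supremum of those $\gamma'$ for which $f(K)$ is $(\epsilon,\gamma')$-good for every balanced distribution with kernel margin $\gamma$, or zero if there are none. Let $f_{\rm odd}(t)=\frac12(f(t)-f(-t))$.

**Definition 3.** *A transformation is* **admissible** *if $f(t)=\sum_{k\ge0}a_kt^k$ on $[-1,1]$, where $a_k\ge0$ for all $k\ge1$, $a_k>0$ for some odd $k$, and one of the following holds:*

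- $f(0)\ge0$ (**kernel type**);
- $f(1)\le0$ (**distance type**).

A transformation of kernel type turns $K$ into another kernel. One of distance type satisfies $f(t)\le f(1)\le0$ for all $t$.

## 3 Summary of Results

Both types of admissible transformation have a guarantee, although the second is not positive semi-definite.

**Theorem 1 (Guarantee).** *Let $f$ be admissible.*

*(a) For any distribution with kernel margin $\gamma$ and any $0<\epsilon\le\frac1{16}$, $f(K)$ is $(\epsilon,4\epsilon f_{\rm odd}(\gamma^2))$-good. If the distribution is balanced, it is $(\epsilon,8\epsilon f_{\rm odd}(\gamma^2))$-good.*

*(b) If $a_1>0$ and $K$ is $(\epsilon_0,\gamma)$-kernel-good in hinge loss for a balanced distribution, then $f(K)$ is $(\epsilon_0+\epsilon,4a_1\epsilon\gamma^2)$-good for every $\epsilon>0$.*

Our main result is the converse.

**Theorem 2 (Main Result, Classification).**

*(a) Suppose $f$ is continuous at $\pm1$ and is not admissible. Then there is a finitely supported input distribution with positive kernel margin on which $\mathbf E[Yh_w(X)]\le0$ for all $w\ge0$.*

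*(b) Suppose $f$ is continuous and neither $f$ nor $-f$ is admissible. Then there is such a distribution on which $\mathbf E[Yh_w(X)]=0$ for all real-valued $w$.*

On these distributions every predictor has hinge loss at least $1$ at every margin, and has non-positive margin on some point of the support. The conclusion does not depend on the scale of $w$, so it also excludes guarantees under the later definition of [4].

For admissible transformations, Theorem 1 gives the correct margin.

**Theorem 3 (Tightness).** *For admissible $f$, $0<\epsilon\le\frac1{16}$ and $0<\gamma\le\frac12$,*
$$8\epsilon f_{\rm odd}(\gamma^2)\;\le\; m_f(\epsilon,\gamma)\;\le\;8\epsilon f_{\rm odd}\Big(\frac{\gamma^2}{1-\gamma^2}\Big),$$
*and the same holds with signed weights. In particular, if $k$ is the least odd index with $a_k>0$, then $m_f(\epsilon,\gamma)=8a_k\epsilon\gamma^{2k}(1+O_f(\gamma^2))$.*

The distance, scaled as $-\frac12\|x-x'\|$, corresponds to $f(t)=-\sqrt{(1-t)/2}$. This is of distance type with $a_1=1/(2\sqrt2)$, so its worst-case margin is asymptotic to $2\sqrt2\,\epsilon\gamma^2$. Adding a constant can destroy the guarantee: for $b\in[0,1]$, the similarity $b-\frac12\|x-x'\|$ is admissible exactly when $b=0$ or $b\ge1/\sqrt2$. The functions $\tanh t$, $[t]_+$ and $\operatorname{sign}t$ are not admissible, nor is any extension of $\sqrt t$ to $[-1,1]$.

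These results place no bound on the dimension. In very low dimension the quadratic loss can be avoided.

**Theorem 4 (Guarantee, Three Dimensions).** *For every $0<\gamma\le\frac12$ there is a transformation $f_\gamma$ of kernel type such that $f_\gamma(K)$ is $(\epsilon,\epsilon\gamma/600)$-good, for all $\epsilon>0$ and all distributions in $\mathbb R^3$ with kernel margin $\gamma$.*

**Theorem 5 (Tightness, Low Dimensions).** *Let $0<\gamma\le\frac12$ and $0<\epsilon<\frac12$. There are balanced distributions with kernel margin $\gamma$ in $\mathbb R^3$, $\mathbb R^4$ and $\mathbb R^5$ with the following property. If $f$ is any transformation and $f(K)$ is $(\epsilon,\gamma')$-good, even with signed weights, then*
$$\gamma'\le\frac{5\gamma}{1-\epsilon}\ \text{ in }\mathbb R^3,\qquad \gamma'\le\frac{3\gamma^2}{1-\epsilon}\ \text{ in }\mathbb R^4,\qquad \gamma'\le\frac{8\epsilon\gamma^2}{1-2\gamma^2}\ \text{ in }\mathbb R^5 .$$

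From five dimensions on, for balanced labels and $\epsilon\le\frac1{16}$, the untransformed kernel is therefore optimal up to a factor $1+O(\gamma^2)$, even among transformations that depend on $\gamma$ and $\epsilon$.

## 4 Guarantees

It suffices to treat balanced distributions. Indeed, reweighting both classes to probability $\frac12$ changes neither the kernel margin nor $h_w$. The original hinge loss is at most twice the reweighted one. So a guarantee of $(\epsilon/2,\gamma')$ for the reweighted distribution gives $(\epsilon,\gamma')$ for the original.

The proof in [2] takes its weights from the dual of an SVM, which needs a positive semi-definite function. We use a minimax argument instead. Fix a balanced distribution, write $|u|=\mathbf E[u(X)]$ for $u\ge0$, and define the symmetric bilinear form
$$B_f(u,w)=\mathbf E\big[u(X)w(X')\,YY'f(\langle X,X'\rangle)\big].$$

**Lemma 1.** *Suppose that for every $u$ with values in $[0,1]$ there is a $w$ with values in $[0,1]$ such that*
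$$|u|-2B_f(u,w)/\gamma'\le\epsilon. \tag{1}$$
*Then $f(K)$ is $(\epsilon,\gamma')$-good.*

*Proof.* Since $[z]_+=\max_{0\le u\le1}uz$, the hinge loss of $h_w$ is the maximum over $u$ of the left side of (1). The functions with values in $[0,1]$ form a convex, weakly compact subset of $L^2$. The left side of (1) is affine and weakly continuous in each argument separately. By the minimax theorem [13], $\min_w\max_u=\max_u\min_w\le\epsilon$. ∎

In particular, if $B_f(u,u)\ge v|u|^2$ for all such $u$, with $v>0$, then $f(K)$ is $(\epsilon,8\epsilon v)$-good. To see this, take $w=u$ and use
$$M-M^2/(4\epsilon)\le\epsilon\qquad\text{for all real }M. \tag{2}$$

### 4.1 Proof of Theorem 1: Admissible transformations

For transformations of distance type the choice $w=u$ can fail, because $B_f(u,u)\le0$ whenever $u$ is supported on one class. We instead enlarge $u$ until both classes have equal weight, and then reflect $u$ through the enlarged function. Put
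$$Q(u)=\sum_{k\ge1}a_k\big\|\mathbf E[u(X)YX^{\otimes k}]\big\|^2,$$
so that $B_f(u,u)=a_0\,\mathbf E[u(X)Y]^2+Q(u)$.

**Lemma 2.** *Let $f$ be admissible. For every $u$ with values in $[0,1]$ there are $\bar u\ge u$ and $w$, both with values in $[0,1]$, such that $B_f(u,w)\ge\theta\,Q(\bar u)$. Here $\theta=1$ if $|\bar u|\le\frac12$, and $\theta=\frac12$ otherwise.*

*Proof.* For kernel type take $\bar u=w=u$.

For distance type let $m_\pm=\mathbf E[u(X)\mathbf 1\{Y=\pm1\}]$. By symmetry assume $m_+\ge m_-$. Define
$$e(x)=\tau\,(1-u(x))\,\mathbf 1\{y(x)=-1\},\qquad \tau=\frac{m_+-m_-}{\frac12-m_-}\in[0,1],$$
with $\tau=0$ if $m_+=m_-$. Then $\bar u=u+e$ has values in $[0,1]$, and satisfies $\mathbf E[\bar u(X)Y]=0$ and $|\bar u|=2m_+$.

Let $w=\theta(u+2e)$. If $|\bar u|\le\frac12$, then $\tau\le\frac12$, so $w\le1$. Otherwise $w\le\bar u\le1$. Since $e$ is supported on one class and $f\le0$, we have $B_f(e,e)\le0$. Hence
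$$B_f(u,w)=\theta B_f(\bar u-e,\bar u+e)=\theta\big(B_f(\bar u,\bar u)-B_f(e,e)\big)\ge\theta\,Q(\bar u).\qquad∎$$

Given $u$, take $\bar u$ and $w$ from Lemma 2, and put $M=|\bar u|\ge|u|$.

For part (a), let $\beta$ attain kernel margin $\gamma$. For odd $k$, the inner product with the unit vector $\beta^{\otimes k}$ gives
$$\big\|\mathbf E[\bar u(X)YX^{\otimes k}]\big\|\ge\mathbf E\big[\bar u(X)(Y\langle\beta,X\rangle)^k\big]\ge\gamma^kM .$$
So $Q(\bar u)\ge f_{\rm odd}(\gamma^2)M^2$. With $\gamma'=8\epsilon f_{\rm odd}(\gamma^2)$, the left side of (1) is at most $M-\theta M^2/(4\epsilon)$. If $M\le\frac12$, this is at most $\epsilon$ by (2). If $M>\frac12$, it is at most $M-2M^2<0$, because $\epsilon\le\frac1{16}$. This proves the balanced case, and reweighting gives the general one.

For part (b), let $\ell=[1-Y\langle\beta,X\rangle/\gamma]_+$, where $\mathbf E\ell\le\epsilon_0$. Since $Y\langle\beta,X\rangle\ge\gamma(1-\ell)$, we have $\mathbf E[\bar u(X)Y\langle\beta,X\rangle]\ge\gamma(M-\epsilon_0)$. The term $k=1$ then gives $Q(\bar u)\ge a_1\gamma^2[M-\epsilon_0]_+^2$. With $\gamma'=4a_1\epsilon\gamma^2$ and $\theta\ge\frac12$, the left side of (1) is at most
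$$M-[M-\epsilon_0]_+^2/(4\epsilon)\le\epsilon_0+\epsilon.$$
Lemma 1 completes the proof of Theorem 1.

### 4.2 Proof of Theorem 4: Three dimensions

We construct one kernel for each scale of distance from the separating plane, and then mix them.

We use two classical facts about the Legendre polynomials $P_k$. First, $\sum_ks^kP_k(t)=(1-2st+s^2)^{-1/2}$ for $t\in[-1,1]$ and complex $|s|<1$. Second, by the addition theorem, there are unit vectors $\psi_k(x)$ with $P_k(\langle x,x'\rangle)=\langle\psi_k(x),\psi_k(x')\rangle$ for all unit $x,x'\in\mathbb R^3$.

Let $J$ be the least integer with $2^{-J}\le\gamma$. For $j=1,\dots,J$ put $\delta_j=2^{-j}$ and $\rho_j=1-\delta_j$, and define
$$\kappa_j(t)=(1-2\rho_jt+\rho_j^2)^{-1/2}=\sum_k\rho_j^kP_k(t),$$
$$G_j(t)=\operatorname{Im}\,(1-\rho_j^2-2i\rho_jt)^{-1/2}=\sum_{k\text{ odd}}(-1)^{(k-1)/2}\rho_j^kP_k(t).$$
The function $\kappa_j$ is a power series in $t$ with positive coefficients, and $0<\kappa_j\le1/\delta_j$ on $[-1,1]$.

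The function $G_j$ is odd, and is positive for $t>0$. For $t\in[\delta_j,2\delta_j]$, the number $z=1-\rho_j^2-2i\rho_jt$ satisfies $0<\operatorname{Re}z\le2\delta_j$ and $\delta_j\le-\operatorname{Im}z\le4\delta_j$. Therefore, on this interval,
$$G_j(t)\ge(\sqrt{20}\,\delta_j)^{-1/2}\sin\big(\tfrac12\arctan\tfrac12\big)\ge\frac1{10\sqrt{\delta_j}} .$$

Take a balanced distribution in $\mathbb R^3$, with kernel margin $\gamma$ attained by $\beta\in\mathbb R^3$, and a function $u$ with values in $[0,1]$. Set
$$\mu_j=\mathbf E\big[u(X)\mathbf 1\{\delta_j\le Y\langle\beta,X\rangle\le2\delta_j\}\big],\qquad b_k=\mathbf E[u(X)Y\psi_k(X)].$$
Then $\sum_j\mu_j\ge|u|$ and $B_{\kappa_j}(u,u)=\sum_k\rho_j^k\|b_k\|^2$. By the properties of $G_j$ and the Cauchy–Schwarz inequality,
$$\frac{\mu_j}{10\sqrt{\delta_j}}\le\mathbf E[u(X)YG_j(\langle\beta,X\rangle)]\le\sum_k\rho_j^k\|b_k\|\le\sqrt{B_{\kappa_j}(u,u)/\delta_j}.$$
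Thus $B_{\kappa_j}(u,u)\ge\mu_j^2/100$.

Now define
$$f_\gamma=\frac1Z\sum_j\sqrt{\delta_j}\,\kappa_j,\qquad Z=\sum_j\delta_j^{-1/2}.$$
This transformation has values in $(0,1]$ and is of kernel type. Since $\delta_J>\gamma/2$, summing the geometric series gives $Z^2\le24/\gamma$. A second application of Cauchy–Schwarz gives
$$B_{f_\gamma}(u,u)\ge\frac1{100Z}\sum_j\sqrt{\delta_j}\,\mu_j^2\ge\frac{|u|^2}{100Z^2}\ge\frac{\gamma|u|^2}{2400}.$$
By the remark following Lemma 1, the margin is $\epsilon\gamma/300$ for balanced distributions, and hence $\epsilon\gamma/600$ in general. This proves Theorem 4.

## 5 Transformations with No Guarantee

### 5.1 The square root

Consider the three points
$$x_1=(1,0,0),\qquad x_2=(0,1,0),\qquad x_3=(\tfrac12,\tfrac12,\tfrac1{\sqrt2}),$$
with labels $1,1,-1$ and probabilities $\frac14,\frac14,\frac12$. The vector $\beta=(1,1,-2\sqrt2)/\sqrt{10}$ attains kernel margin $1/\sqrt{10}$. All inner products are non-negative, so their square roots are unambiguous. They form the matrix
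$$\begin{pmatrix}1&0&1/\sqrt2\\0&1&1/\sqrt2\\1/\sqrt2&1/\sqrt2&1\end{pmatrix},$$
which annihilates $(1,1,-\sqrt2)$. Hence $h_w(x_1)+h_w(x_2)=\sqrt2\,h_w(x_3)$ for all real weights. If both positive points are classified correctly, the negative point is not. Every predictor therefore has non-positive margin with probability at least $\frac14$.

### 5.2 Proof of Theorem 2: The general case

Say that $f$ *fails* if the conclusion of part (a) holds, and *fails strongly* if the conclusion of part (b) holds. Strong failure implies failure, and is unchanged when $f$ is replaced by $-f$. For a matrix $G$, write $f[G]=(f(G_{ij}))$. The example above generalizes as follows.

**Lemma 3.** *Let $G$ be the Gram matrix of linearly independent unit vectors $x_1,\dots,x_n$. Suppose $f[G]\nu=\lambda\nu$, where $\nu$ has both positive and negative entries. If $\lambda\le0$ then $f$ fails, and if $\lambda=0$ it fails strongly.*

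*Proof.* Scale $\nu$ so that $\sum_i|\nu_i|=1$, and discard the points with $\nu_i=0$. Give $x_i$ probability $|\nu_i|$ and label $y_i=\operatorname{sign}\nu_i$. Both labels occur, and linear independence gives a positive kernel margin. Finally,
$$\mathbf E[Yh_w(X)]=\sum_{i,j}\nu_if(G_{ij})\nu_j\frac{w(x_j)}{p(y_j)}=\lambda\sum_j\nu_j^2\frac{w(x_j)}{p(y_j)}.\qquad∎$$

We prove both parts by contraposition. In (a) we assume that $f$ does not fail, and in (b) that it does not fail strongly. Put $g=f-f(0)$.

**Step 1: Positive definiteness.** Let $G$ be as in Lemma 3, and suppose $g[G]v=\lambda v$ with $v\ne0$. Place two copies of the configuration in orthogonal subspaces. With $E$ the all-ones matrix, applying $f$ to their joint Gram matrix gives
$$\begin{pmatrix}g[G]+f(0)E&f(0)E\\f(0)E&g[G]+f(0)E\end{pmatrix}.$$
The vector $(v,-v)$ is an eigenvector of this matrix with eigenvalue $\lambda$, and it has entries of both signs.

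In case (a), Lemma 3 gives $\lambda>0$, so every such $g[G]$ is positive definite.

In case (b), Lemma 3 shows that every such $g[G]$ is non-singular. The matrices $G$ of a given size are exactly the positive definite matrices with unit diagonal. They form a convex set containing $I$, and $g[I]=g(1)I$. By continuity of $g$, each $g[G]$ is definite with the sign of $g(1)$. Replacing $f$ by $-f$ if necessary, we may again assume that each $g[G]$ is positive definite.

The remaining steps apply to both cases, and show that $f$ is admissible.

**Step 2: The power series.** We use the Schoenberg–Rudin theorem [5, 6], in the form stated in [7, Theorem 1.1]:

*Let $g:(-1,1)\to\mathbb R$. If $g[A]$ is positive semi-definite for every positive semi-definite $A$, of any size, with entries in $(-1,1)$, then $g$ is given on $(-1,1)$ by a power series with non-negative coefficients.*

Let $A$ be such a matrix, and write $A_{ij}=\langle z_i,z_j\rangle$ with $\|z_i\|<1$. Take orthonormal vectors $e_{i,a}$, for $a=1,\dots,N$, orthogonal to all the $z_i$. The unit vectors
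$$x_{i,a}=z_i+\sqrt{1-\|z_i\|^2}\,e_{i,a}$$
are linearly independent, so Step 1 applies to them. For any real vector $c$, evaluating the quadratic form at the vector with entries $c_i/N$ gives
$$c^{\top}g[A]\,c+\frac1N\sum_ic_i^2\big(g(1)-g(A_{ii})\big)\ge0 .$$
Letting $N\to\infty$ shows that $g[A]$ is positive semi-definite.

Hence $g(t)=\sum_{k\ge1}a_kt^k$ on $(-1,1)$, with all $a_k\ge0$. Since $g$ is bounded, $\sum_ka_k<\infty$. Continuity at $\pm1$ extends the identity to $[-1,1]$.

**Step 3: An odd term.** If no odd coefficient is positive, then $f$ is even. Take the uniform distribution on two antipodal points $x,-x$ with opposite labels. It has kernel margin $1$, and $h_w(x)=h_w(-x)$ for all $w$. So $f$ fails strongly, a contradiction.

**Step 4: The constant term.** It remains to exclude $f(0)<0<f(1)$. Suppose this holds. By Steps 2 and 3, $f$ is continuous and strictly increasing on $[0,1]$, so it has a unique zero $t_0$ in $(0,1)$. Choose $r$ with $r^2<t_0<r<1$. Define
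$$\alpha(\rho)=f(\rho)+\frac{f(1)-f(\rho)}n,\qquad \Delta(\rho)=f(1)\alpha(\rho)-f(r)^2,$$
where the integer $n$ is so large that $\alpha(r^2)<0$. Then $\Delta(r^2)<0$. Also $\Delta(1)=f(1)^2-f(r)^2>0$, since $0<f(r)<f(1)$. So $\Delta(\rho)=0$ for some $\rho\in(r^2,1)$.

With orthonormal $e_*,e_0,\dots,e_n$, consider the linearly independent unit vectors
$$x_0=e_0,\qquad x_i=re_0+\sqrt{\rho-r^2}\,e_*+\sqrt{1-\rho}\,e_i\quad(1\le i\le n).$$
Their Gram matrix $G$ has $G_{0i}=r$ and $G_{ij}=\rho$ for distinct $i,j\ge1$. Put $\nu_0=-f(r)<0$ and $\nu_i=f(1)/n>0$. Then $(f[G]\nu)_0=0$, and $(f[G]\nu)_i=\Delta(\rho)=0$ for $i\ge1$. By Lemma 3, $f$ fails strongly. This contradiction completes the proof of Theorem 2.

## 6 Tightness

Call a balanced distribution *$c$-regular* for $f$ if
$$\mathbf E[Yf(\langle X,x'\rangle)]=c\,y(x')\qquad\text{for every }x'\text{ in its support}.$$
The second part of the next lemma adapts the idea of [2, Section 5], which puts most of the probability on two points that cannot help to classify the others.

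**Lemma 4.** *Let $D_0$ be $c$-regular for $f$, with kernel margin $\eta$, and let $0<\epsilon<\frac12$. Allow signed weights.*

*(a) If $f(K)$ is $(\epsilon,\gamma')$-good for $D_0$, then $\gamma'\le2|c|/(1-\epsilon)$.*

*(b) Let $e_*$ be a unit vector in a new orthogonal direction. Let $D$ draw from $D_0$ with probability $2\epsilon$, and otherwise draw $(e_*,1)$ or $(-e_*,-1)$ with equal probability. Then $D$ is balanced and has kernel margin $\eta/\sqrt{1+\eta^2}$. If $f(K)$ is $(\epsilon,\gamma')$-good for $D$, then $\gamma'\le8\epsilon|c|$.*

*Proof.* (a) Regularity gives $\mathbf E[Yh_w(X)]=2c\,\mathbf E[w(X)]\le2|c|$. The hinge loss is therefore at least $1-2|c|/\gamma'$.

(b) If $\beta$ attains margin $\eta$ on $D_0$, then $(\beta+\eta e_*)/\sqrt{1+\eta^2}$ attains the stated margin on $D$. Let $h_w$ be a predictor for $D$. On the support of $D_0$, the points $\pm e_*$ contribute a constant to $h_w$. Since $D_0$ is balanced, this constant is uncorrelated with the label, and
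$$\mathbf E_{D_0}[Yh_w(X)]=4\epsilon c\,\mathbf E_{D_0}[w(X)]\le4\epsilon|c| .$$
The hinge loss on $D$ is thus at least $2\epsilon(1-4\epsilon|c|/\gamma')$, which exceeds $\epsilon$ when $\gamma'>8\epsilon|c|$. ∎

To obtain kernel margin $\gamma$ in part (b), we take $\eta^2=\gamma^2/(1-\gamma^2)$.

### 6.1 Proof of Theorem 3: Unbounded dimension

Let $D_0$ be uniform on the $2n$ points
$$x_{y,i}=y\eta e_0+\sqrt{1-\eta^2}\,e_{y,i},\qquad y=\pm1,\quad 1\le i\le n,$$
where $e_0$ and the $e_{y,i}$ are orthonormal and $x_{y,i}$ has label $y$. This distribution has kernel margin $\eta$. Distinct points with labels $y,y'$ have inner product $yy'\eta^2$, so $D_0$ is $c$-regular with
$$c=f_{\rm odd}(\eta^2)+\frac{f(1)-f(\eta^2)}{2n}.$$
Applying Lemma 4(b) and letting $n\to\infty$ gives the upper bound of Theorem 3. The lower bound is Theorem 1(a).

**Margin violations.** The same order holds if we instead require $\Pr(Yh_w(X)<\gamma')\le\epsilon$. A point that violates half of a margin has hinge loss above $\frac12$ at that margin. So Theorem 1(a), applied with $\epsilon/2$, gives $\gamma'=2\epsilon f_{\rm odd}(\gamma^2)$ for balanced distributions.

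In the other direction, give $D_0$ probability $4\epsilon$ in the construction of Lemma 4(b). The average margin on $D_0$, and hence on one of its two classes, is at most $8\epsilon|c|$. Within a class of $D_0$ the values of $h_w$ differ by at most $4/n$. Thus a set of probability $2\epsilon$ has margin at most $8\epsilon|c|+4/n$, which tends to $8\epsilon f_{\rm odd}(\eta^2)$.

### 6.2 Proof of Theorem 5: Low dimensions

We use two parallel spherical layers, a configuration that also appears in lower bounds for kernel methods [14]. In $\mathbb R^d$ let
$$X=\big(Y\eta,\sqrt{1-\eta^2}\,V\big),$$
where $Y$ is a uniform sign and $V$ is independent of $Y$ and uniform on the unit sphere of $\mathbb R^{d-1}$. The kernel margin is $\eta$. Let $U$ be the first coordinate of $V$, with density $\varphi$. By rotational symmetry, the distribution is $c$-regular for every $f$, with
$$c=\tfrac12\,\mathbf E\big[f(\eta^2+(1-\eta^2)U)-f(-\eta^2+(1-\eta^2)U)\big]. \tag{3}$$
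Since $|f|\le1$,
$$|c|\le\tfrac12\int|\varphi(t)-\varphi(t-s)|\,dt,\qquad s=\frac{2\eta^2}{1-\eta^2}.$$

For $d=4$, Archimedes' theorem says that $U$ is uniform on $[-1,1]$. Hence $|c|\le s/2=\eta^2/(1-\eta^2)$. Lemma 4(a) with $\eta=\gamma\le\frac12$ gives the bound in $\mathbb R^4$. Lemma 4(b) with $\eta^2=\gamma^2/(1-\gamma^2)$ gives the bound in $\mathbb R^5$.

For $d=3$, we have $\varphi(t)=1/(\pi\sqrt{1-t^2})$ on $(-1,1)$. Its right half $\varphi_+=\varphi\mathbf 1_{[0,1)}$ is non-decreasing on $(-\infty,1)$ and is at most $1/(\pi\sqrt{1-t})$ there. So
$$\int|\varphi_+(t)-\varphi_+(t-s)|\,dt=2\int_{1-s}^1\varphi_+(t)\,dt\le\frac{4\sqrt s}\pi .$$
The left half is symmetric, and thus $|c|\le4\sqrt s/\pi$. For $\eta=\gamma\le\frac12$ this is at most $5\gamma/2$. Lemma 4(a) gives the bound in $\mathbb R^3$, and Theorem 5 follows.

## 7 Discussion

Dropping positive semi-definiteness gives little freedom in transforming a kernel, if the result is to be good whenever the kernel is. The only new functions are those of distance type, and their margin obeys the same formula as for kernels. Of the two candidates in [2], the distance keeps the quadratic guarantee and the square root loses it altogether.

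Even in three dimensions, where the quadratic loss can be avoided, the distance gains at most a logarithmic factor. In (3) take $d=3$ and $\eta=\gamma$, write $U=\cos\vartheta$ with $\vartheta$ uniform on $[0,\pi]$, and put $\sigma=\sqrt{1-\gamma^2}\sin(\vartheta/2)$. For the distance,
$$2c=\mathbf E\big[\sqrt{\sigma^2+\gamma^2}-\sigma\big]\le\mathbf E\big[\min\{\gamma,\gamma^2/(2\sigma)\}\big]=O(\gamma^2\log(1/\gamma)),$$
and Lemma 4(a) applies.

The classification concerns guarantees that hold for every kernel margin and in every dimension. An inadmissible transformation may still work when the margin is large. For example, when $\gamma>1/\sqrt2$ we always have $YY'\langle X,X'\rangle>0$, so $\operatorname{sign}K$ is a perfect similarity function. We do not know the critical margin of the signed square root $\operatorname{sign}(t)\sqrt{|t|}$, or the analogue of Theorem 2 in a fixed dimension. Finally, our bounds in $\mathbb R^3$ and $\mathbb R^4$ match for fixed $\epsilon$ only, and the best dependence on $\epsilon$ in these two dimensions remains open.
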